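\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\def\T{\top}\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\one{\mathbf 1}\def\dist{\operatorname{dist}}\def\SVD{\operatorname{SVD}}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cH{\mathcal H}
\def\cK{\mathcal K}\def\cN{\mathcal N}\def\cS{\mathcal S}
\def\ba{\boldsymbol a}\def\bb{\boldsymbol b}\def\be{\boldsymbol e}
\def\bg{\boldsymbol g}\def\bs{\boldsymbol s}\def\bt{\boldsymbol t}
\def\bu{\boldsymbol u}\def\bv{\boldsymbol v}\def\bw{\boldsymbol w}
\def\bx{\boldsymbol x}\def\by{\boldsymbol y}\def\bz{\boldsymbol z}
\def\bB{\boldsymbol B}\def\bI{\boldsymbol I}\def\bM{\boldsymbol M}
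\def\bQ{\boldsymbol Q}\def\bR{\boldsymbol R}\def\bV{\boldsymbol V}
\def\bW{\boldsymbol W}\def\bZ{\boldsymbol Z}
\def\bmu{\boldsymbol\mu}\def\btheta{\boldsymbol\theta}\def\beps{\boldsymbol\epsilon}
\def\bxi{\boldsymbol\xi}\def\bphi{\boldsymbol\phi}\def\bPhi{\boldsymbol\Phi}
\def\bLam{\boldsymbol\Lambda}\def\bPi{\boldsymbol\Pi}
\def\bDelta{\boldsymbol\Delta}\def\bTheta{\boldsymbol\Theta}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large Learning Latent Spaces in Nonlinear Multiple Response Regression\\[3pt]
with an Unknown Score and an Unknown Graph}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Stein's identity recovers the latent space shared by several nonlinear responses without fitting their link functions. Tian, Wu and Feng proved the error bound $\sqrt{rp\ln(pq/\delta)/n}$ for rank $r$, $p$ features and $q$ responses, provided that the score of the features is known. The existing guarantee for a nonparametrically estimated score loses the root-$n$ rate. In this work, we show that the loss is avoidable when the features follow a sufficiently smooth graphical model of bounded degree. Our estimator knows neither the potentials nor the graph, runs in polynomial time for fixed degree, and has error $O(\sqrt{rp\ln(p/\delta)/n})$. The bound holds for Lipschitz links, and for all bounded measurable links once $p/r$ exceeds a small power of $n$. It requires no lower bound on edge strengths, no decay of correlations and no extra unlabeled data, and the rank may grow. For a Bayesian network with a known graph, we remove the dimensional logarithm and all link smoothness, for every $n,p,q,r$. Lower bounds show that this last rate is minimax optimal and that a restriction on the degree is necessary.

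\section{Introduction}

When many responses are measured on the same units, it is often reasonable to suppose that they depend on the features through a few common linear combinations. Estimating the span of these combinations reduces the dimension of every later task. The main difficulty is that the link functions are unknown, and fitting them can be prohibitively expensive when the rank is large.

Classical methods for index models deal with the links in two ways. For elliptical features, linear regression finds the index even if the link is nonlinear \citep{ld}. For general features, one estimates averages of the regression gradient by smoothing \citep{hs,pss,dp}. These estimators are root-$n$ consistent in fixed dimension, but they smooth in all $p$ variables, and the smoothness they require grows with $p$. Structural adaptation \citep{hjps,djs} avoids that requirement and reaches the parametric rate for very small ranks.

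A different line of work takes the feature distribution as known \citep{ybl,yxkh}. For multiple responses, \citet{twf} take the leading singular vectors of the empirical cross moment between the score and the response. Their main theorem bounds the error by a constant times
\begin{equation}\label{eq:old}
\sqrt{\frac{rp}{n}\ln\frac{pq}{\delta}}
\end{equation}
with probability $1-\delta$. The bound is polynomial in the rank and does not involve the smoothness of the links. Their theory for an unknown score covers Gaussian features, and they leave more general distributions open. \citet{bb} also proposed to learn the score from data.

The closest result known to us is that of \citet[Corollary to the data-splitting theorem]{tian}. It allows a generic score estimator $\hat\bs$ and adds the term $\sqrt r\,\|\hat\bs-\bs\|_{L^2}$ to \eqref{eq:old}. Suppose that the density has $\alpha$ derivatives and that each coordinate of the score depends on $d$ features. Even if these features are known, inserting the classical rate for derivative estimation \citep{stone} gives only
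\begin{equation}\label{eq:plug}
\sqrt{rp}\;n^{-(\alpha-1)/(2\alpha+d)}.
\end{equation}

In this work, we obtain the root-$n$ rate for such dependent, nonparametric designs. Theorem~\ref{thm:main} attains \eqref{eq:old}, with no dependence on $q$, when the graph is also unknown and $\alpha\ge 2d+2$. At $\alpha=2d+2$, the exponent in \eqref{eq:plug} is below $2/5$. The theorem is an oracle inequality, so it also covers scores that are only approximately local. Theorem~\ref{thm:known} gives the rate $\sqrt{rp/n}$ when the graph is known and $\alpha=d+3$, where \eqref{eq:plug} is $\sqrt{rp}\,n^{-1/3}$. Theorem~\ref{thm:lower} gives the lower bounds. In exchange for not knowing the score, we assume locality, smoothness and moments of the feature distribution. Except for known Bayesian networks, we also need the mild condition $\Gamma=O(p)$ of Section~\ref{sec:unknown}.

\textbf{Notations:} We write $[p]=\{1,\dots,p\}$, and $\bx_A$ for the subvector of $\bx$ indexed by $A$. The coordinate vectors are $\be_k$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\bZ\|_{L^\ell}=(\EE\|\bZ\|^\ell)^{1/\ell}$. The $r$-th singular value is $\sigma_r(\cdot)$, and $\SVD_r(\cdot)$ returns $r$ leading left singular vectors. Derivatives are weak derivatives, and $W^{1,\ell}$ is the usual Sobolev space. The \emph{median} of $L$ points in a metric space is one of the points, chosen to minimize the radius of a closed ball about it that contains more than $L/2$ of them.

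\section{Multiple Response Model and Marginal Scores}

\subsection{The Model}
We observe $n$ independent copies of $(\bx,\by)\in\RR^p\times\RR^q$, where
\begin{equation}\label{eq:model}
\by=\cF(\bB^\T\bx)+\beps,\qquad \EE(\beps\mid\bx)=\boldsymbol 0,\qquad \bB^\T\bB=\bI_r .
\end{equation}
The links $\cF=(f_1,\dots,f_q)^\T$ and the density $P$ of $\bx$ are unknown. The rank $r$ is given, and the target is the column space of $\bB$. Let $\bPi=\bI_p-\bB\bB^\T$.

\subsection{Estimating the Latent Space from Marginal Scores}

\begin{definition}
For $A\subseteq[p]$, let $P_A$ be the density of $\bx_A$. The marginal score is $\bs^A=-\nabla P_A/P_A$, viewed as a vector in $\RR^p$ that vanishes outside $A$. Let $\bM_A=\EE(\bs^A\by^\T)$, and let $\btheta_{k,A}$ be its $k$-th row. For $A=[p]$ we write $\bs$, $\bM$ and $\btheta_k$. We set $P_\emptyset=1$ and $\bs^\emptyset=\boldsymbol 0$.
\end{definition}

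We call the score \emph{$d$-local} if each $s_k$ is a function of $\bx_{N_k}$, for some set $N_k\ni k$ with $|N_k|\le d$. This holds for a Markov random field with a smooth positive density and degree at most $d-1$.

We call $P$ a \emph{Bayesian network of order $d$} if $P=\prod_kP_{A_k}/P_{A_k^-}$, where $A_k^-\subseteq[k-1]$ is the parent set of $k$, the family $A_k=A_k^-\cup\{k\}$ has at most $d$ elements, and each index lies in at most $d$ families.

\begin{lemma}[Stein's lemma for marginal scores]\label{lem:stein}
Suppose that $P\in W^{1,1}(\RR^p)$ and that $\cF$ and $\EE(\|\beps\|\mid\bx)$ are bounded. Then $\bPi\bM=\boldsymbol 0$, and $s_k^A=\EE(s_k\mid\bx_A)$ for $k\in A$. For a Bayesian network,
\begin{equation}\label{eq:bn}
\bM=\sum_{k=1}^p(\bM_{A_k}-\bM_{A_k^-}).
\end{equation}
\end{lemma}

We first estimate $\bM_A$ for a small set $A$. Fix a smooth kernel $\kappa$ supported in $[-1,1]$, with $\int\kappa=1$ and vanishing moments of orders $1,\dots,\alpha-1$. Put $\cK_h(\bu)=\prod_{k\in A}h^{-1}\kappa(u_k/h)$. From $2m$ observations, compute
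\begin{equation}\label{eq:block}
\begin{gathered}
\widehat P_A(\bt)=\frac1m\sum_{i=1}^m\cK_h(\bt-\bx_{i,A}),\qquad
\hat\bs^A=-\frac{\nabla\widehat P_A}{\widehat P_A}\,
\one\{h\|\nabla\widehat P_A\|<\widehat P_A\},\\
\widehat\bM_A=\frac1m\sum_{i=m+1}^{2m}\hat\bs^A(\bx_{i,A})\,\by_i^\T ,
\qquad \widehat\bM_\emptyset=\boldsymbol 0 .
\end{gathered}
\end{equation}

For a $d$-local score, Lemma~\ref{lem:stein} gives $\btheta_{k,A}=\btheta_k$ whenever $A\supseteq N_k$. We do not try to recover $N_k$, since an edge that is too weak to detect can still bias the estimate. We look instead for a set whose estimate changes little when the set is enlarged. Let $\cS_k=\{S\subseteq[p]:k\in S,\ |S|\le d\}$.

\begin{algo}[Unknown graph]\label{alg:1}
Set $L=\lceil8\ln(p^{2d-1}/\delta)\rceil$, $m=\lfloor n/(2L)\rfloor$ and $h=m^{-1/(2\alpha-2)}$. Form $L$ disjoint groups of $2m$ observations.
\begin{enumerate}
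\item For all $k\in A$ with $|A|\le2d-1$, compute the $k$-th row of $\widehat\bM_A$ in each group. Let $\hat\btheta_{k,A}$ be the median of these $L$ rows.
\item For each $k$, choose $\widehat S_k\in\cS_k$ to minimize
\[
J_k(S)=\max_{S'\in\cS_k}\|\hat\btheta_{k,S\cup S'}-\hat\btheta_{k,S}\|.
\]
\item Let $\widehat\bM$ have rows $\hat\btheta_{k,\widehat S_k}$, and return $\widehat\bB=\SVD_r(\widehat\bM)$.
\end{enumerate}
\end{algo}

There are at most $p^{2d-1}$ pairs $(k,A)$, so the running time is polynomial for fixed $d$. If the graph is given, no selection is needed.

\begin{algo}[Known graph]\label{alg:2}
Set $L=\lceil8\ln(1/\delta)\rceil$ and $m=\lfloor n/(2L)\rfloor$. In each of $L$ disjoint groups of $2m$ observations, compute $\widehat\bM$ as follows.
\begin{enumerate}
\item[(a)] Given the sets $N_k$, take row $k$ from $\widehat\bM_{N_k}$, with $h=m^{-1/(2d+4)}$.
\item[(b)] Given the families of a Bayesian network, take $\widehat\bM=\sum_k(\widehat\bM_{A_k}-\widehat\bM_{A_k^-})$. Use $h=m^{-1/(2d+4)}$ if $p\ge m^{1/(d+2)}$, and $h=m^{-1/(2d+3)}$ otherwise.
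\end{enumerate}
Return the median of the $L$ estimates $\SVD_r(\widehat\bM)$ in the distance \eqref{eq:dist} below.
\end{algo}
If $m=0$, either algorithm may return any matrix with orthonormal columns.

\subsection{Relationships to Existing Methods}
For a single set $A$, \eqref{eq:block} is a trimmed, sample-split form of the estimator of \citet{hs}, and we follow their strategy of undersmoothing and linearization. Our expansion is uniform over the sets $A$ and holds for discontinuous regression functions. The use of a graph to reduce the smoothing dimension is familiar in density estimation; see \citet{vta}.

Step 2 of Algorithm~\ref{alg:1} adapts the comparison principle of \citet{gl}, with unions of sets in place of convolutions of kernels. It also resembles the neighborhood tests of \citet{bms}, but it compares only the moment we need. The median step is standard \citep{hsu}. Our proofs use volumetric spanners \citep{hk,bmv}, and the lower bounds use random nuisance functions in the manner of \citet{rr}.

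\section{Theoretical Analysis}
For $p\times r$ matrices with orthonormal columns, we use the same loss as \citet{twf}:
\begin{equation}\label{eq:dist}
\dist(\bB,\bB')=\min_{\bV\in\RR^{r\times r},\ \bV^\T\bV=\bI_r}\|\bB-\bB'\bV\|.
\end{equation}
This is a metric on column spaces, and it is at most $\sqrt{2r}$.

\subsection{Guarantees with an Unknown Graph}\label{sec:unknown}

\begin{assumption}\label{as:mom}
For every $\ell\ge1$ and $k\in[p]$, $\|x_k\|_{L^\ell}+\|s_k\|_{L^\ell}\le K_\ell$. Also, $\sigma_1\{\EE(\bs\bs^\T)\}\le K$.
\end{assumption}
\begin{assumption}\label{as:smooth}
For an integer $\alpha$, $\int|\partial^\nu P|\le K$ for all multi-indices $\nu$ with $|\nu|\le\alpha$.
\end{assumption}
\begin{assumption}\label{as:resp}
The map $\cF$ is measurable, $\|\cF(\bz)\|^2\le Kq$ for all $\bz$, and $\EE(\|\beps\|^2\mid\bx)\le Kq$.
\end{assumption}
\begin{assumption}\label{as:sig}
$\sigma_r(\bM)^2\ge q/(Kr)$.
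\end{assumption}

Assumptions~\ref{as:resp} and~\ref{as:sig} follow from the bounded-link and signal conditions of \citet{twf} when the noise variance is bounded. The spectral bound in Assumption~\ref{as:mom} is automatic for a $d$-local score. Indeed, $s_l$ is centered given all features other than $x_l$, so $\EE(s_ks_l)=0$ for $l\notin N_k$, and hence $\sigma_1\{\EE(\bs\bs^\T)\}\le dK_2^2$.

Assumptions~\ref{as:mom} and~\ref{as:smooth} hold for centered Gaussian graphical models with spectrum bounded above and below. They also hold for
\[
P(\bx)\propto\exp\Big\{-\|\bx\|^2/2-\sum_{S}V_S(\bx_S)\Big\},
\]
where $S$ runs over the cliques of any graph of bounded degree, and the $V_S$ and their first $\alpha$ derivatives are uniformly bounded. The interactions need not be weak.

Our bound involves two quantities:
\[
\eta_d^2=\sum_{k=1}^p\min_{S\in\cS_k}\EE\{s_k-\EE(s_k\mid\bx_S)\}^2,\qquad
\Gamma=\min\Big\{\frac1q\sum_{j=1}^q\EE\|\nabla f_j(\bB^\T\bx)\|^2,\ \ r\,n^{1/(\alpha-1)}\Big\}.
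\]
The first entry in $\Gamma$ is read as $+\infty$ if $\cF$ is not locally Lipschitz. Neither quantity is an input to the algorithms. Throughout, $0<\delta\le1/2$, and $C$ depends only on $d,\alpha,K$ and finitely many $K_\ell$.

\begin{theorem}\label{thm:main}
Let model \eqref{eq:model} satisfy Assumptions~\ref{as:mom}--\ref{as:sig} with $\alpha\ge2d+2$. With probability at least $1-\delta$, Algorithm~\ref{alg:1} satisfies
\[
\dist(\bB,\widehat\bB)\le C\sqrt{\frac{r(p+\Gamma)}{n}\ln\frac p\delta}+C\sqrt r\,\eta_d .
\]
Suppose also that $\bB$ has at most $p_0$ nonzero rows, and that all but the $p_0$ longest rows of $\widehat\bM$ are set to zero before the SVD. Then $p+\Gamma$ can be replaced by $p_0+\Gamma$.
\end{theorem}

\begin{remark}
For a $d$-local score, $\eta_d=0$. The known-score bound \eqref{eq:old} is then attained whenever $\Gamma=O(p)$. This holds if the links have Lipschitz constants $O(\sqrt p)$. It also holds for all links allowed by Assumption~\ref{as:resp} if $p\ge rn^{1/(\alpha-1)}$. The last part of the theorem permits $p\gg n$.
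\end{remark}

\subsection{Guarantees with a Known Graph}

\begin{theorem}\label{thm:known}
Let model \eqref{eq:model} satisfy Assumptions~\ref{as:mom}--\ref{as:sig} with $\alpha=d+3$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For a $d$-local score, Algorithm~\ref{alg:2}(a) satisfies
$\dist(\bB,\widehat\bB)\le C\sqrt{r(p+\Gamma)\ln(1/\delta)/n}$.
\item[(b)] For a Bayesian network of order $d$, Algorithm~\ref{alg:2}(b) satisfies
\[
\dist(\bB,\widehat\bB)\le C\sqrt{\frac{rp}{n}\ln\frac1\delta}.
\]
\end{enumerate}
\end{theorem}

Part (b) needs no continuity of the links and no growth condition on $n,p,q,r$. The reason is that, to first order, the error in the estimated score is a gradient. The regression function is constant in directions orthogonal to the latent space. In those directions, integration by parts moves the derivative from the kernel onto $P$, without differentiating a link.

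\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Fix $\alpha$. There are constants $K,(K_\ell)$ and $c>0$ such that the following hold for every estimator $\widehat\bB$. In both parts, the model satisfies Assumptions~\ref{as:mom}--\ref{as:sig} and has independent noise $\beps\sim\cN(\boldsymbol 0,\bI_q)$.
\begin{enumerate}
\item[(a)] If $p\ge2r$, $q\ge r$ and $n\ge rp$, there is a model with $\bx\sim\cN(\boldsymbol 0,\bI_p)$ for which
\[
\PP\{\dist(\bB,\widehat\bB)\ge c\sqrt{rp/n}\}\ge1/4 .
\]
If $q=r$, its links can be taken smooth and $\sqrt2$-Lipschitz.
\item[(b)] If $q=r=d$, $p=d+1$ and $1\le n\le2^{d/2}/10$, there is a model with a $d$-local score and $\Gamma\le1$ for which
$\PP\{\dist(\bB,\widehat\bB)\ge1/\sqrt2\}\ge1/4$.
\end{enumerate}
\end{theorem}

By part (a), Theorem~\ref{thm:known}(b) is minimax optimal at fixed confidence, even among estimators that are told $P$. The same part shows that the rate in Theorem~\ref{thm:main} is optimal up to $\sqrt{\ln p}$ for Lipschitz links with $q=r$, and for measurable links with $p\ge rn^{1/(\alpha-1)}$. By part (b), the constants must grow exponentially in $d$. Thus an unknown score requires some structural assumption, however smooth the density is.

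\section{Discussion and Future Work}
For smooth graphical models of bounded degree, the root-$n$ guarantee of the first-order Stein method does not require the score or the graph to be known. Three questions remain open. We do not know whether $\ln p$ and $\Gamma$ can be removed from Theorem~\ref{thm:main} under its assumptions. We have not tried to minimize the smoothness thresholds $2d+2$ and $d+3$. Finally, dense dependence is covered only through $\eta_d$, so Gaussian features with an arbitrary covariance are better handled by linear regression. This paper is theoretical, and we make no claim about numerical performance.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Preliminaries}

\subsection{Conventions}
Dividing $\by$ by $\sqrt q$ does not change the output of either algorithm. We use this normalization in the proofs of Theorems~\ref{thm:main} and~\ref{thm:known}. With $\bmu(\bx)=\EE(\by\mid\bx)$, it gives
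\[
\|\bmu\|\le C,\qquad \EE(\|\by\|^2\mid\bx)\le C,\qquad \lambda:=\sigma_r(\bM)\ge(Kr)^{-1/2}.
\]
We write $\bmu_A$ for a bounded version of $\EE(\bmu\mid\bx_A)$. We may assume that $m$ exceeds a large constant. Otherwise $n\le CL$, and both theorems follow from $\dist\le\sqrt{2r}$.

\subsection{Two Standard Facts}
\begin{lemma}\label{lem:std}
\begin{enumerate}
\item[(i)] Suppose that each of $L$ independent estimates is within $\rho$ of a target with probability at least $3/4$. Then their median is within $3\rho$ with probability at least $1-e^{-L/8}$.
\item[(ii)] Let $\widehat\bB=\SVD_r(\bM+\bDelta)$, where $\bPi\bM=\boldsymbol 0$. Then $\dist(\bB,\widehat\bB)\le2\sqrt2\|\bDelta\|/\lambda$. If $\|\bDelta\|\le\lambda/2$, then also $\dist(\bB,\widehat\bB)\le2\sqrt2\|\bPi\bDelta\|/\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Hoeffding's inequality, more than half of the estimates are within $\rho$ of the target, with the stated probability. The ball defining the median then has radius at most $2\rho$ and contains one of them.

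(ii) Let $\widehat\bPi=\bI_p-\widehat\bB\widehat\bB^\T$. Principal angles give $\dist\le\sqrt2\|\widehat\bPi\bB\|=\sqrt2\|\bPi\widehat\bB\|$. By best rank-$r$ approximation,
\[
\lambda\|\widehat\bPi\bB\|\le\|\widehat\bPi\bM\|\le\|\widehat\bPi(\bM+\bDelta)\|+\|\bDelta\|\le2\|\bDelta\| .
\]
The singular value decomposition also gives $\sigma_r(\bM+\bDelta)\|\bPi\widehat\bB\|\le\|\bPi(\bM+\bDelta)\|=\|\bPi\bDelta\|$. Weyl's inequality completes the proof.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Lemma~\ref{lem:stein}}
If $\bB^\T\bv=\boldsymbol 0$, then $\bmu$ is constant on lines parallel to $\bv$. Integrating along these lines gives
\begin{equation}\label{eq:lines}
\int\bmu\,\partial_{\bv}g=\boldsymbol 0\qquad\text{for every }g\in W^{1,1}(\RR^p).
\end{equation}
Taking $g=P$ proves $\bPi\bM=\boldsymbol 0$. For $\nu$ supported in $A$, we have $\partial^\nu P_A=\int\partial^\nu P\,d\bx_{A^c}$. This proves $s_k^A=\EE(s_k\mid\bx_A)$. It also shows that the moment and derivative bounds of Assumptions~\ref{as:mom} and~\ref{as:smooth} pass to every marginal.

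For a Bayesian network, $P\prod_kP_{A_k^-}=\prod_kP_{A_k}$. All factors are absolutely continuous on almost every coordinate line. Logarithmic differentiation on $\{P>0\}$ gives $\bs=\sum_k(\bs^{A_k}-\bs^{A_k^-})$, and hence \eqref{eq:bn}. \qed

\subsection{Expansion of the Block Estimator}
In this subsection, $1\le a=|A|\le D$, $\alpha\ge D+3$, and
\begin{equation}\label{eq:h}
m^{-1/(2D+3)}\le h\le m^{-1/(2\alpha-2)}.
\end{equation}
These conditions hold with $D=2d-1$ in Theorem~\ref{thm:main} and with $D=d$ in Theorem~\ref{thm:known}. Put
\[
\gamma=(4\alpha)^{-2},\quad \zeta=m^\gamma h,\quad \tau=m^{-10},\quad
G_A=\{P_A\ge\tau\},\quad G_A^+=\{P_A\ge\tau/2\}.
\]
Since $m$ is large, $\zeta\le1/2$. We first show that $P_A$ is nearly constant at scale $h$ outside a negligible set.

\begin{lemma}\label{lem:reg}
The density $P_A$ has a continuous version with the following properties.
\begin{enumerate}
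\item[(i)] $|P_A(\bt+\bu)/P_A(\bt)-1|\le\zeta$ for $\bt\in G_A^+$ and $\bu\in[-h,h]^a$.
\item[(ii)] $\operatorname{vol}(G_A^+)\le m^\gamma$ and $\PP\{P_A(\bx_A)<2\tau\}\le m^{-9}$.
\item[(iii)] For $w\ge0$ supported in $[-h,h]^a$ and any $g\ge0$,
\[
\Big\|\one_{G_A}(\bx_A)\int w(\bu)g(\bx_A+\bu)\,d\bu\Big\|_{L^2}
\le\sqrt2\,\|g(\bx_A)\|_{L^2}\int w .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an integer $\ell>(10+D)/\gamma$. Apply the chain rule to $(P_A+c)^{1/\ell}-c^{1/\ell}$ and let $c\downarrow0$. This shows that $P_A^{1/\ell}\in W^{1,\ell}$, with $\int\|\nabla P_A^{1/\ell}\|^\ell\le\EE\|\bs^A\|^\ell\le C$. By Morrey's inequality, $P_A^{1/\ell}$ has a version that is H\"older continuous with exponent $1-a/\ell$ and constant $C$. Its relative change from $\bt$ to $\bt+\bu$ is therefore at most
\[
Ch^{1-a/\ell}\tau^{-1/\ell}\le Chm^{(10+D)/\ell}=o(\zeta).
\]
Raising to the power $\ell$ proves (i).

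Take the centered cube of volume $m^\gamma/2$. By Markov's inequality with a fixed high moment, $\bx_A$ falls outside it with probability at most $m^{-11}$. Hence $\operatorname{vol}(G_A^+)\le m^\gamma/2+2/m$, and the probability in (ii) is at most $\tau m^\gamma+m^{-11}$.

Finally, (iii) follows from Minkowski's inequality, because $P_A(\bt)\le2P_A(\bt+\bu)$ on $G_A$.
\end{proof}

Let $\cG\subseteq\{\bx:\bx_A\in G_A\}$ be any measurable set with $\PP(\bx\notin\cG)\le m^{-7}$. Define $\widetilde P_A$, $\tilde\bs^A$ and $\widetilde\bM_A$ as in \eqref{eq:block}, with the $i$-th kernel multiplied by $\one_\cG(\bx_i)$. Then
\begin{equation}\label{eq:agree}
\PP(\widetilde\bM_A\ne\widehat\bM_A)\le m^{-6}.
\end{equation}
The linear term of the expansion is built from
\begin{equation}\label{eq:Lam}
\bLam_A(\bx)=\one_\cG(\bx)\int\{\nabla\cK_h(\bu)+\cK_h(\bu)\bs^A(\bx_A+\bu)\}\,
\bmu_A(\bx_A+\bu)^\T d\bu .
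\end{equation}

\begin{lemma}\label{lem:exp}
We have
\[
\Big\|\widetilde\bM_A-\bM_A+\frac1m\sum_{i=1}^m\{\bLam_A(\bx_i)-\EE\bLam_A\}\Big\|_{L^2}\le\frac C{\sqrt m}.
\]
\end{lemma}
\begin{proof}
Let $e=\widetilde P_A-P_A$ and $\xi=\|\nabla e\|+|e|/h$. Define
\[
\bg=\nabla\widetilde P_A+\bs^A\widetilde P_A=\nabla e+\bs^Ae,\qquad
\bR=P_A(\tilde\bs^A-\bs^A)+\bg .
\]
Since $\int\bg\bmu_A^\T=m^{-1}\sum_{i\le m}\bLam_A(\bx_i)$, the matrix in the lemma equals
\begin{equation}\label{eq:three}
\Big(\widetilde\bM_A-\int P_A\tilde\bs^A\bmu_A^\T\Big)+\int\bR\bmu_A^\T-\int(\EE\bg)\bmu_A^\T .
\end{equation}
We split the integrals over $\Omega=G_A^+\cap\{\|\bs^A\|\le1/(4h)\}$ and its complement.

\emph{Step 1: a pointwise bound on $\Omega$.} Here $\|\bg\|\le\xi$. If $h\xi\le P_A/4$, then $\widetilde P_A\ge3P_A/4$ and $h\|\nabla\widetilde P_A\|\le P_A/2$. No trimming occurs, so
\[
\tilde\bs^A-\bs^A=-\bg/\widetilde P_A,\qquad \bR=\bg e/\widetilde P_A .
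\]
If $h\xi>P_A/4$, then $\|\tilde\bs^A-\bs^A\|\le5/(4h)$ and $\|\bR\|\le6\xi$. In both cases,
\begin{equation}\label{eq:pt}
\|\bR\|+hP_A\|\tilde\bs^A-\bs^A\|^2\le C\Xi,\qquad \Xi:=\min(\xi,\,h\xi^2/P_A).
\end{equation}

\emph{Step 2: integration over $\Omega$.} Define $b$ and $\xi_0$ as we defined $\xi$, with $e$ replaced by $\EE e$ and $e-\EE e$, respectively. Considering the cases $\xi_0\le b$ and $\xi_0>b$ gives
\[
\Xi\le2b+4\min(\xi_0,h\xi_0^2/P_A).
\]
Taylor's formula in $L^1$, the vanishing moments of $\kappa$ and Assumption~\ref{as:smooth} give
\begin{equation}\label{eq:bias}
\int b\le C(h^{\alpha-1}+h^{-1}m^{-7})\le Cm^{-1/2}.
\end{equation}
At a point $\bt\in G_A^+$, each kernel summand and its gradient vanish except with probability $Ch^aP_A(\bt)$, by Lemma~\ref{lem:reg}(i). Expanding moments of independent centered sums yields
\[
\EE\xi_0^2\le\frac{CP_A}{mh^{a+2}},\qquad
\EE\xi_0^4\le\frac{CP_A^2}{m^2h^{2a+4}}\Big(1+\frac1{mh^aP_A}\Big).
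\]
Use the first bound if $mh^aP_A\le1$ and the second otherwise. In either case,
\[
\|\min(\xi_0,h\xi_0^2/P_A)\|_{L^2}\le\frac C{mh^{a+1}}.
\]
By Minkowski's inequality, Lemma~\ref{lem:reg}(ii), \eqref{eq:h} and $\gamma\le1/(4D+6)$,
\begin{equation}\label{eq:Xi}
\Big\|\int_\Omega\Xi\Big\|_{L^2}\le Cm^{-1/2}+\frac{Cm^\gamma}{mh^{D+1}}\le Cm^{-1/2}.
\end{equation}

\emph{Step 3: the complement.} Lemma~\ref{lem:reg}(ii) and a fixed high moment of $\bs^A$ give $\PP(\bx_A\notin\Omega)\le2m^{-9}$. Let $w=h^{-1}+\|\bs^A\|$. By the Cauchy--Schwarz inequality,
\[
\int_{\Omega^c}w^2P_A\le Ch^{-2}m^{-9/2}\le Cm^{-4}.
\]
Since $\|\tilde\bs^A-\bs^A\|\le w$ and $w\ge1$, this bounds $\int_{\Omega^c}P_A\|\tilde\bs^A-\bs^A\|^j$ for $j=1,2$.

By Lemma~\ref{lem:reg}(i), $\bg$ vanishes outside $G_A^+$. On $G_A^+$, the second moment of a single summand gives $\|\bg(\bt)\|_{L^2}\le Ch^{-a/2}wP_A^{1/2}$. Hence
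\[
\int_{\Omega^c}\|\bg(\bt)\|_{L^2}\,d\bt\le Ch^{-D/2}m^{\gamma/2}m^{-2}\le C/m .
\]

\emph{Step 4: conclusion.} By \eqref{eq:pt}, \eqref{eq:Xi} and Step 3, the second term of \eqref{eq:three} has $L^2$ norm at most $Cm^{-1/2}$. So does the third, by \eqref{eq:bias}, Step 3 and the bound $\|\EE\bg\|\le b$ on $\Omega$. The same estimates give
\[
\EE\int P_A\|\tilde\bs^A\|^2\le C+Ch^{-1}m^{-1/2}\le C.
\]
Given the first $m$ observations, the first term of \eqref{eq:three} is a centered average of $m$ independent matrices. Its mean square is thus at most $C/m$.
\end{proof}

Lemma~\ref{lem:reg}(iii) gives the crude bound $\|\bLam_A\|_{L^2}\le C/h$. The next identity removes the factor $1/h$ in suitable directions.

\begin{lemma}\label{lem:ibp}
Suppose either that $\bB^\T\bv=\boldsymbol 0$, in which case $\partial_{\bv}\bmu=\boldsymbol 0$, or that $\cF$ is locally Lipschitz and $\|\partial_{\bv}\bmu\|_{L^2}<\infty$. Then, for $\bx'\in\cG$,
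\begin{equation}\label{eq:ibp}
\bLam_A(\bx')^\T\bv=\int\cK_h(\bu)\,
\EE\{(\bv^\T\bs)\bmu-\partial_{\bv}\bmu\mid\bx_A=\bx'_A+\bu\}\,d\bu .
\end{equation}
Consequently, $\|\bLam_A^\T\bv\|_{L^2}\le C(\|\bv\|+\|\partial_{\bv}\bmu\|_{L^2})$.
\end{lemma}
\begin{proof}
Let $\psi(\bx)=\cK_h(\bx_A-\bx'_A)/P_A(\bx_A)$. On its support $P_A\ge\tau/2$, so $\psi$ is bounded and $\psi P\in W^{1,1}$. Formula \eqref{eq:Lam} says that $\bLam_A(\bx')=\EE(\nabla\psi\,\bmu^\T)$. Moreover,
\[
\int\bmu\,\partial_{\bv}(\psi P)=-\int\psi P\,\partial_{\bv}\bmu .
\]
This is \eqref{eq:lines} in the first case and integration by parts in the second. Expanding the left side proves \eqref{eq:ibp}. The norm bound follows from Lemma~\ref{lem:reg}(iii), Jensen's inequality and Assumption~\ref{as:mom}.
\end{proof}

We now show that, even for rough links, only $O(r)$ rows can suffer from the factor $1/h$. The exceptional rows do not depend on $A$.

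\begin{lemma}\label{lem:row}
There are numbers $\omega_k\ge0$ with $\sum_k\omega_k\le C\Gamma$ such that, whenever $k\in A$ and $|A|\le D$,
\[
\EE\|\be_k^\T(\widetilde\bM_A-\bM_A)\|^2\le C(1+\omega_k)/m .
\]
\end{lemma}
\begin{proof}
Let $\bb_l=\bB^\T\be_l$. We first recall the spanner property. Every $J\subseteq[p]$ has a subset $J_0$ with $|J_0|\le2r$ such that, for each $k\in J\setminus J_0$,
\[
\bb_k=\sum_{l\in J_0}c_l\bb_l\qquad\text{with}\quad\sum_lc_l^2\le1 .
\]
To prove this, we may assume $|J|>2r$ and work in the span of $\{\bb_l:l\in J\}$. Choose $J_0$ of size $2r$ to maximize the determinant of $\bQ=\sum_{l\in J_0}\bb_l\bb_l^\T$. For $k\in J\setminus J_0$, put $\bQ_+=\bQ+\bb_k\bb_k^\T$.

The $2r+1$ numbers $t_l=\bb_l^\T\bQ_+^{-1}\bb_l$, $l\in J_0\cup\{k\}$, sum to at most $r$. Since $\det(\bQ_+-\bb_l\bb_l^\T)=(1-t_l)\det\bQ_+$, maximality makes $t_k$ the smallest of them. Thus $t_k\le1/2$, and $\bb_k^\T\bQ^{-1}\bb_k=t_k/(1-t_k)\le1$. The coefficients $c_l=\bb_l^\T\bQ^{-1}\bb_k$ have the required properties.

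Starting from $J=[p]$, remove such a subset $D$ times in succession. Let $\cH$ be the union of the removed sets, so that $|\cH|\le2Dr$. If $k\in A\setminus\cH$, then $A$ misses at least one of these $D$ disjoint sets. That set provides a vector $\bv=\be_k-\sum_lc_l\be_l$ with $\bB^\T\bv=\boldsymbol 0$ and $\|\bv\|^2\le2$, which agrees with $\be_k$ on $A$. The rows of $\bLam_A$ outside $A$ vanish, so Lemma~\ref{lem:ibp} gives
\[
\|\bLam_A^\T\be_k\|_{L^2}=\|\bLam_A^\T\bv\|_{L^2}\le C .
\]
For $k\in\cH$, use either the bound $C/h$ or Lemma~\ref{lem:ibp} with $\bv=\be_k$. Hence $\EE\|\bLam_A^\T\be_k\|^2\le C(1+\omega_k)$, where
\[
\omega_k=\one\{k\in\cH\}\min(h^{-2},\EE\|\partial_k\bmu\|^2),
\]
and the second entry is $+\infty$ if $\cF$ is not locally Lipschitz. We have $h^{-2}\le n^{1/(\alpha-1)}$ at the upper endpoint of \eqref{eq:h}. This is the bandwidth of Algorithms~\ref{alg:1} and~\ref{alg:2}(a), and it is the only one for which the lemma is asserted and used. Also, $\sum_k\EE\|\partial_k\bmu\|^2=q^{-1}\sum_j\EE\|\nabla f_j\|^2$, because $\bB$ has orthonormal columns. Thus $\sum_k\omega_k\le C\Gamma$, and Lemma~\ref{lem:exp} finishes the proof.
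\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $N_k$ attain the $k$-th minimum in the definition of $\eta_d^2$, and denote that minimum by $\beta_k^2$. For $A\supseteq N_k$, Lemma~\ref{lem:stein} gives
\[
\|\btheta_{k,A}-\btheta_k\|\le C\|s_k-\EE(s_k\mid\bx_A)\|_{L^2}\le C\beta_k .
\]
By Lemma~\ref{lem:row}, \eqref{eq:agree} and Markov's inequality, each group estimates $\btheta_{k,A}$ to within $C\sqrt{(1+\omega_k)/m}$ with probability at least $3/4$. Apply Lemma~\ref{lem:std}(i) and take a union bound over at most $p^{2d-1}$ pairs. With probability at least $1-\delta$,
\begin{equation}\label{eq:sup}
\|\hat\btheta_{k,A}-\btheta_k\|\le\rho_k:=C\sqrt{(1+\omega_k)/m}+C\beta_k
\end{equation}
for all $k$ and all $A\supseteq N_k$ with $|A|\le2d-1$.

On this event, $J_k(\widehat S_k)\le J_k(N_k)\le2\rho_k$. Taking $S'=N_k$ in $J_k(\widehat S_k)$ and using \eqref{eq:sup} again, we obtain
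\[
\|\hat\btheta_{k,\widehat S_k}-\btheta_k\|
\le\|\hat\btheta_{k,\widehat S_k}-\hat\btheta_{k,\widehat S_k\cup N_k}\|
+\|\hat\btheta_{k,\widehat S_k\cup N_k}-\btheta_k\|\le3\rho_k .
\]
Therefore $\|\widehat\bM-\bM\|^2\le C(p+\Gamma)/m+C\eta_d^2$. Since $1/m\le C\ln(p/\delta)/n$, Lemma~\ref{lem:std}(ii) proves the first claim.

For the second claim, let $T$ contain the retained rows and the nonzero rows of $\bM$, so that $|T|\le2p_0$. Let $\widehat\bM^{[T]}$ be $\widehat\bM$ with the rows outside $T$ set to zero. The thresholded matrix is a best approximation to $\widehat\bM^{[T]}$ with at most $p_0$ nonzero rows. Its distance from $\bM$ is therefore at most
\[
2\|\widehat\bM^{[T]}-\bM\|\le6\Big(\sum_{k\in T}\rho_k^2\Big)^{1/2}\le C\sqrt{(p_0+\Gamma)/m}+C\eta_d .
\]
Lemma~\ref{lem:std}(ii) applies again. \qed

\subsection{Proof of Theorem~\ref{thm:known}}
We may assume $p\le m$, since otherwise the bounds are trivial. By Lemma~\ref{lem:std}(i), it suffices to treat one group with success probability $3/4$. Part (a) follows by summing Lemma~\ref{lem:row} over the pairs $(k,N_k)$, and applying \eqref{eq:agree}, Markov's inequality and Lemma~\ref{lem:std}(ii).

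For part (b), let $\cG$ be the set on which $\bx_A\in G_A$ for all the blocks $A=A_k$ and $A=A_k^-$. Its complement has probability at most $2pm^{-9}\le m^{-7}$. Set $\bLam_\emptyset=\boldsymbol 0$, and define
\[
\bLam=\sum_k(\bLam_{A_k}-\bLam_{A_k^-}),\qquad
\widetilde\bM=\sum_k(\widetilde\bM_{A_k}-\widetilde\bM_{A_k^-}).
\]
Then $\widetilde\bM=\widehat\bM$ except with probability $m^{-6}$. Each row belongs to at most $2d$ blocks. Thus \eqref{eq:bn} and Lemma~\ref{lem:exp} give
\begin{equation}\label{eq:sum}
\Big\|\widetilde\bM-\bM+\frac1m\sum_{i=1}^m\{\bLam(\bx_i)-\EE\bLam\}\Big\|_{L^2}^2\le\frac{Cp}m .
\end{equation}

The map $\mathcal D_kg=\EE(g\mid\bx_{A_k})-\EE(g\mid\bx_{A_k^-})$ is an orthogonal projection in $L^2(P)$. Functions in its range depend only on $x_1,\dots,x_k$. By the Markov property, they are centered given $x_1,\dots,x_{k-1}$. The ranges are therefore orthogonal, and
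\begin{equation}\label{eq:bessel}
\sum_k\|\mathcal D_kg\|_{L^2}^2\le\|g\|_{L^2}^2 .
\end{equation}

\emph{Step 1: the full error.} The terms of \eqref{eq:Lam} that contain $\bs^A$ have $L^2$ norm at most $C$, by Lemma~\ref{lem:reg}(iii). Since $\int\kappa=1$ and $\int\kappa'=0$, the remaining terms of $\bLam_{A_k}-\bLam_{A_k^-}$ combine into
\[
\one_\cG(\bx)\int\nabla\cK_h(\bu)\,(\mathcal D_k\bmu)(\bx_{A_k}+\bu)^\T d\bu .
\]
This has $L^2$ norm at most $Ch^{-1}\|\mathcal D_k\bmu\|_{L^2}$. The bounded overlap of the blocks and \eqref{eq:bessel} give $\|\bLam\|_{L^2}^2\le C(p+h^{-2})$. Hence
\begin{equation}\label{eq:full}
\EE\|\widetilde\bM-\bM\|^2\le C(p+h^{-2})/m .
\end{equation}
If $p\ge m^{1/(d+2)}$, then $h^{-2}\le p$. Markov's inequality and Lemma~\ref{lem:std}(ii) complete this case.

\emph{Step 2: the projected error.} Now let $p<m^{1/(d+2)}$, so that $h=m^{-1/(2d+3)}$. Since $2\gamma\le1/\{(2d+3)(d+2)\}$, we have $p\zeta^2\le1$. Put $\bPhi=\bPi\bs\bmu^\T$ and $\bphi_k=\mathcal D_k\bPhi$. Then $\EE\bPhi=\boldsymbol 0$ and $\|\bPhi\|_{L^4}\le C\sqrt p$.

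For $\bt\in\RR^{A_k}$, let $\bt^-$ denote its parent coordinates. Identity \eqref{eq:ibp}, applied to the columns of $\bPi$, gives $\bPi\bLam=\one_\cG\sum_k\bZ_k(\bx_{A_k})$, where
\[
\bZ_k(\bt)=\one\{\bt\in G_{A_k},\ \bt^-\in G_{A_k^-}\}\int\cK_h(\bu)\bphi_k(\bt+\bu)\,d\bu .
\]
Empty parent sets are covered because $\EE\bPhi=\boldsymbol 0$. By Lemma~\ref{lem:reg}(iii), $\|\bZ_k\|_{L^2}\le C\|\bphi_k\|_{L^2}$.

We show that the $\bZ_k$ are nearly martingale differences. Fix $\bu$ in the support of $\cK_h$. For almost every $\bt^-\in G_{A_k^-}$, we have $\int\bphi_k(\bt+\bu)P_{A_k}(\bt+\bu)\,dt_k=\boldsymbol 0$. Subtracting this and using Lemma~\ref{lem:reg}(i),
\begin{align*}
&\Big\|\int\one_{G_{A_k}}(\bt)\,\bphi_k(\bt+\bu)P_{A_k}(\bt)\,dt_k\Big\|\\
&\qquad\le\int\big[2\zeta+\one\{\bt\notin G_{A_k}\}\big]\,\|\bphi_k(\bt+\bu)\|\,P_{A_k}(\bt+\bu)\,dt_k .
\end{align*}
By the same lemma, $\bt\notin G_{A_k}$ implies $P_{A_k}(\bt+\bu)<2\tau$, and the parent densities at $\bt^-$ and $\bt^-+\bu^-$ differ by at most a factor of two. Divide by the parent density, apply conditional Jensen's inequality, and integrate against $|\cK_h(\bu)|$. This yields
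\begin{align*}
\|\EE(\bZ_k\mid\bx_{A_k^-})\|_{L^2}
&\le C\zeta\|\bphi_k\|_{L^2}+C\|\bphi_k\one\{P_{A_k}<2\tau\}\|_{L^2}\\
&\le C\zeta\|\bphi_k\|_{L^2}+C\sqrt p\,m^{-9/4}.
\end{align*}
The matrices $\mathcal D_k\bZ_k=\bZ_k-\EE(\bZ_k\mid\bx_{A_k^-})$ are orthogonal in $L^2$. By \eqref{eq:bessel} and the Cauchy--Schwarz inequality,
\[
\|\bPi\bLam\|_{L^2}\le C(1+\zeta\sqrt p)\|\bPhi\|_{L^2}+Cp^{3/2}m^{-9/4}\le C\sqrt p .
\]
Hence $\EE\|\bPi(\widetilde\bM-\bM)\|^2\le Cp/m$, by \eqref{eq:sum}.

Finally, $r\le p\le m^{1/3}$ and $h^{-2}\le m^{2/5}$. So \eqref{eq:full} gives $\PP(\|\widetilde\bM-\bM\|>\lambda/2)\le Cm^{-4/15}$. The second bound of Lemma~\ref{lem:std}(ii) now yields $\dist\le C\sqrt{rp/m}$ with probability at least $3/4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We return to the original scale of $\by$.

\paragraph{Part (a).} Let $\bTheta$ be uniform on $\{\pm c_0/\sqrt n\}^{(p-r)\times r}$, where $c_0\le1$ is a small absolute constant. Then $\|\bTheta\|\le1$. Put $\bW=(\bI_r,\bTheta^\T)^\T$, $\bz=\bW^\T\bx$ and $\bB_{\bTheta}=\bW(\bW^\T\bW)^{-1/2}$. Projecting on the orthogonal complement of $\bB_{\bTheta}$ gives
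\begin{equation}\label{eq:sep}
\dist(\bB_{\bTheta},\bB_{\bTheta'})\ge
\|(\bI+\bTheta\bTheta^\T)^{-1/2}(\bTheta'-\bTheta)(\bI+\bTheta'^\T\bTheta')^{-1/2}\|
\ge\tfrac12\|\bTheta-\bTheta'\|.
\end{equation}

Consider first an auxiliary experiment. Given $\bx$, let $\xi_1,\dots,\xi_r$ be independent signs with means $\frac12\tanh z_l$. Let $y_j=\xi_{l(j)}+\epsilon_j$, where $l(j)\equiv j\pmod r$. If two values of $\bTheta$ differ in one entry, the Kullback--Leibler divergence between the laws of the sample is at most $Cc_0^2$. By Pinsker's inequality, their total variation distance is at most $1/10$ when $c_0$ is small.

Every estimator of an entry of $\bTheta$ therefore errs with probability at least $0.45$; this is Assouad's argument \citep{tsy}. The fraction of wrong entries thus has mean at least $0.45$, and it is at least $1/5$ with probability at least $5/16$. Round $\widehat\bB$ to the nearest $\bB_{\bTheta'}$ and use \eqref{eq:sep}. It follows that $\dist(\bB_{\bTheta},\widehat\bB)\ge c\sqrt{rp/n}$ with probability at least $5/16$.

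We next realize this experiment as a limit of mixtures of models \eqref{eq:model}. Partition $\RR^r$ into cubes $I$ of side $\varepsilon$, and draw independent $U_{I,l}$ uniformly from $[-1,1]$. For $\bz\in I$, set
\[
\xi_l(\bz)=\operatorname{sign}(\tfrac12\tanh z_l-U_{I,l}).
\]
For fixed $U$, these are bounded measurable functions of $\bB_{\bTheta}^\T\bx$. After averaging over $U$, the sample has the law of the auxiliary experiment on the event that the $\bz_i$ lie in distinct cubes. The probability of that event tends to one as $\varepsilon\to0$.

The matrix $\EE(\bx\bxi^\T\mid U)$ has mean $\beta\bW$, where $\beta=\frac12\EE\operatorname{sech}^2z_1\ge c$. Its total variance is at most
\[
r\sum_I\{\EE\|\bx\|\one_I(\bz)\}^2\le rp\max_I\PP(\bz\in I)\to0 .
\]
Since $\sigma_r(\bW)\ge1$, we have $\sigma_r(\bM)\ge(\beta/2)\sqrt{\lfloor q/r\rfloor}$ with probability tending to one over $U$. For small $\varepsilon$, some pair $(\bTheta,U)$ therefore satisfies all the assumptions and has failure probability at least $1/4$.

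If $q=r$, take $y_l=\tanh z_l+\epsilon_l$ directly. The same divergence bound holds, and $\bM=2\beta\bW$. The links are $\sqrt2$-Lipschitz because $\sigma_1(\bW)\le\sqrt2$.

\paragraph{Part (b).} Write $\bx=(\bu,\bw)\in\RR^2\times\RR^{d-1}$. The coordinates of $\bw$ are independent, with density proportional to $\exp[-1/\{(|t|-1)(2-|t|)\}]$ on $1<|t|<2$. Attach an independent $\cN(\boldsymbol 0,\bI_2)$ vector to each of the $2^{d-1}$ sign patterns. Let $\ba(\bw)$ be a smooth function that equals the attached vector near each of the separated cells of the support.

With an independent $\bg\sim\cN(\boldsymbol 0,\bI_2)$, set $\bu=\ba(\bw)+\bg$. For $j\in\{1,2\}$, define
\[
y_1=\tanh\{u_j-2a_j(\bw)\}+\epsilon_1,\qquad y_{l+1}=\tanh w_l+\epsilon_{l+1},\quad l\in[d-1].
\]
For fixed $\ba$, this is model \eqref{eq:model} with $\bB=(\be_j,\be_3,\dots,\be_p)$. The two possible latent spaces are at distance $\sqrt2$.

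On each cell, $P$ is a translate of a fixed product density. Its score consists of $\bg$ and the scores of the $w_l$. Hence the score is $d$-local, and Assumption~\ref{as:smooth} and the score conditions of Assumption~\ref{as:mom} hold uniformly in $\ba$. The gradient of $\ba$ vanishes on the support, so $\Gamma\le1$.

By Markov's inequality, $\EE(e^{\|\ba(\bw)\|}\mid\ba)\le C$ with probability at least $0.99$. For such $\ba$, the moment conditions on $\bx$ hold, and $\|\ba(\bw)\|\le\ln(2C)$ with probability at least $1/2$. The matrix $\bM$ is $\bB$ times a diagonal matrix with entries $\EE\operatorname{sech}^2\{g_j-a_j(\bw)\}$ and $\EE\operatorname{sech}^2w_l$. These entries are bounded below, so Assumption~\ref{as:sig} holds.

The $n$ observed sign patterns are distinct with probability at least $1-n^22^{-d}\ge0.99$. Given such $\bw_1,\dots,\bw_n$, and averaging over $\ba$, the vectors $\ba(\bw_i)$ and $\bg_i$ are independent standard Gaussians. Then $\bu_i=\bg_i+\ba(\bw_i)$ is independent of $\bu_i-2\ba(\bw_i)=\bg_i-\ba(\bw_i)$. The conditional law of the sample is therefore the same for $j=1$ and $j=2$.

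For uniform $j$, any estimator thus has error at least $1/\sqrt2$ with probability at least $0.99/2$. Discarding the inadmissible $\ba$ costs at most $0.01$. Some admissible pair $(j,\ba)$ therefore has failure probability above $1/4$. \qed

\end{document}
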